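# When Does the Riemannian Derivative-Free Polak–Ribière–Polyak Method Stall?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free Polak–Ribière–Polyak method of Yao, Zhao, Bai and Jin seeks a zero of a tangent vector field $F$ by a two-sided non-monotone line search. Its convergence theorem allows it to stall where $F\ne0$ is orthogonal to $JF[F]$. We show that the backtracking factor $\rho$ and the averaging weight $\lambda$ decide whether this can happen. We prove a second-order necessary condition for stalling, together with a converse. For Oja's vector field on the Stiefel manifold, with small sufficient-decrease constants, they give the threshold
$$\rho_*(\lambda)=\frac{\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}}.$$
If $\rho>\rho_*$, the residual of the unmodified method tends to zero from every starting point and for every choice of trial steps. If $\rho\le\rho_*$ and $\lambda<3/4$, admissible trial steps can make it stall from an open set of starting points. The same threshold governs gradient fields near nondegenerate saddles. The published parameters lie above it.

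**Keywords.** Tangent vector field, derivative-free method, non-monotone line search, stalling, Oja's vector field.

**2010 AMS subject classifications.** 65K05, 65H10, 65F15, 90C56.

## 1 Introduction

Consider a tangent vector field $F$ on a finite-dimensional Riemannian manifold $\mathcal M$, and the equation
$$F(X)=0_X. \tag{1.1}$$
We write $\nabla$ for the Riemannian connection, $JF(X)[\xi]=\nabla_\xi F$ for the Jacobian, and $f=\frac12\|F\|^2$ for the merit function. A model case is Oja's vector field on the Stiefel manifold of $m\times p$ matrices with orthonormal columns,
$$F(X)=AX-XX^TAX,\qquad X\in\mathrm{St}(p,m), \tag{1.2}$$
where $A$ is symmetric. Its zeros are the orthonormal bases of the $p$-dimensional invariant subspaces of $A$ [2].

Yao, Zhao, Bai and Jin [13] proposed a Polak–Ribière–Polyak (PRP) method that solves (1.1) from values of $F$ alone. It extends the Euclidean methods of [4, 7, 9] and uses the averaging rule of Zhang and Hager [14]. By [13, Theorem 3.4], either $\liminf\|F(X_k)\|=0$ or every accumulation point satisfies
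$$\langle JF(X)[F(X)],F(X)\rangle=0. \tag{1.3}$$
A definite Jacobian rules out solutions of (1.3) with $F\ne0$. But on a compact manifold (1.3) holds at every maximizer of $f$, and for a gradient field it has such solutions near every nondegenerate saddle. So the theory does not show that the method solves (1.2), which is the first test problem in [13].

Later work meets the same obstacle. The Riemannian method of Oviedo and Lara [11] stops when (1.3) nearly holds. Grapiglia and Chorobura [5] obtain linear rates under strong monotonicity. For a different line search, Meli et al. [10] give sufficient conditions involving the Jacobian and the steplengths produced. The usual remedy is to change the direction, for instance to a difference approximation of $\operatorname{grad}f$ [8] or to random directions [3]. Exact minimization along the residual can stagnate even for symmetric indefinite linear systems [6].

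We ask whether the method of [13], as it stands, can really stall, and what determines this. Backtracking overshoots the set (1.3), and the non-monotone rule converts each decrease of $f$ into room for a longer step. We find the exact balance at which these effects make short steps grow. This gives:

- a second-order condition at every stalling point of a $C^3$ field, and a linear rate when stalling is uniformly excluded and the directions are safeguarded;
- a converse, which constructs stalling runs;
- the threshold $\rho_*(\lambda)$ for gradient fields near saddles, and globally for (1.2).

That a forward and a backward step together can make second-order progress is known. Shugart and Altschuler [12] exploit it with prescribed step schedules for convex–concave problems. Here the line search must produce such steps by itself.

Section 2 recalls the method. Section 3 contains the convergence analysis, and Section 4 the converse. Section 5 treats gradient fields and Oja's field. Section 6 concludes.

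## 2 The Derivative-Free Polak–Ribière–Polyak Method

Let $R$ be a smooth retraction on $T\mathcal M$ and $\mathcal T$ an associated smooth vector transport [1]. We abbreviate $F_k=F(X_k)$, $f_k=f(X_k)$ and $r_k=\|F_k\|$.

**Algorithm 2.1** (RDF-PRP [13]).

*Step 0.* Fix $X_0$, constants $t_1,t_2>0$, $\rho,\lambda\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$, and positive numbers $\delta_k$ with $\delta=\sum_k\delta_k<\infty$. Put $\Gamma_0=f_0$, $\Phi_0=1$, $k=0$.

*Step 1.* Stop if $F_k=0$.

*Step 2.* Put $\Delta X_0=-F_0$ and, for $k\ge1$,
$$\Delta X_k=-F_k+\beta_k\mathcal T_{\Delta Z_{k-1}}\Delta X_{k-1},\qquad \beta_k=\frac{\langle F_k,\,F_k-\mathcal T_{\Delta Z_{k-1}}F_{k-1}\rangle}{r_{k-1}^2}.$$

*Step 3.* Pick a trial step $\sigma_k\in[\alpha_{\min},\alpha_{\max}]$. Let $s_k$ be the first $s$ in the list $\sigma_k,-\sigma_k,\rho\sigma_k,-\rho\sigma_k,\dots$ such that
$$f(R_{X_k}(s\Delta X_k))\le\Gamma_k+\delta_k-s^2\big(t_1\|\Delta X_k\|^2+t_2f_k\big). \tag{2.1}$$
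Put $\alpha_k=|s_k|$, $\Delta Z_k=s_k\Delta X_k$ and $X_{k+1}=R_{X_k}(\Delta Z_k)$.

*Step 4.* Put $\Phi_{k+1}=\lambda\Phi_k+1$ and $\Gamma_{k+1}=\big(\lambda\Phi_k(\Gamma_k+\delta_k)+f_{k+1}\big)/\Phi_{k+1}$. Increase $k$ and return to Step 1.

In [13] the method is stated with constant $\sigma_k$ and run with adaptive $\sigma_k$. We allow any rule. We keep $\lambda$ constant, as in the experiments there. All our results also allow *restarts*, in which $\beta_k$ is replaced by $0$. A finite run ends at a zero, so we consider only infinite runs.

**Assumption 2.2.** The field $F$ is $C^3$, and $\Omega=\{X: f(X)\le f_0+\delta\}$ is compact.

We make this assumption throughout. For $X$ in a compact set, bounded $\xi\in T_X\mathcal M$, any $\zeta\in T_X\mathcal M$ and $Y=R_X(\xi)$, smoothness gives
$$\begin{gathered}
\operatorname{dist}(X,Y)+\big|\|F(Y)\|-\|F(X)\|\big|+\|F(Y)-\mathcal T_\xi F(X)\|\le C\|\xi\|,\\
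\|\mathcal T_\xi\zeta\|\le C\|\zeta\|,\qquad \big|\mathrm Df(Y)[\mathcal T_\xi\zeta]-\mathrm Df(X)[\zeta]\big|\le C\|\xi\|\|\zeta\|.
\end{gathered}\tag{2.2}$$

Define the *slack* $S_k=\Gamma_k+\delta_k-f_k$ and the function
$$h_k(s)=f(R_{X_k}(s\Delta X_k))-f_k+s^2\big(t_1\|\Delta X_k\|^2+t_2f_k\big).$$
Then (2.1) reads $h_k(s)\le S_k$. With $E_k=S_k+f_k-f_{k+1}$ and $\omega_k=\lambda\Phi_k/\Phi_{k+1}$, Step 4 becomes
$$S_{k+1}=\omega_kE_k+\delta_{k+1},\qquad \Gamma_{k+1}=\Gamma_k+\delta_k-(1-\omega_k)E_k. \tag{2.3}$$
Since $\Phi_k=(1-\lambda^{k+1})/(1-\lambda)$, we have $\lambda/2\le\omega_k\le\lambda$ and $\lambda-\omega_k\le\lambda^k$.

The next lemma collects standard facts; compare [4] and [13, Lemmas 3.2 and 3.3].

**Lemma 2.3.** *Step 3 terminates, $X_k\in\Omega$, and*
$$S_{k+1}\ge\tfrac14\lambda t_2\,\alpha_k^2r_k^2. \tag{2.4}$$
*Moreover, $\|\Delta Z_k\|\to0$ and $r_*=\lim r_k$ exists. If $r_*>0$, then $\alpha_k\to0$, and for some $\Lambda$*
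$$\|\Delta X_k\|\le\Lambda r_k\quad\text{for all }k. \tag{2.5}$$

**Proof.** We have $S_0=\delta_0>0$. If $S_k>0$, then Step 3 terminates and $E_k\ge\alpha_k^2(t_1\|\Delta X_k\|^2+t_2f_k)$. So (2.3) gives (2.4) and $S_{k+1}>0$.

By (2.3), the nonnegative sequence $\Gamma_k+\sum_{j\ge k}\delta_j$ decreases by at least $(1-\lambda)E_k$ at step $k$. Hence $f_k\le f_0+\delta$, the sequence $\Gamma_k$ converges, and $E_k\to0$. It follows that $S_k\to0$, $\|\Delta Z_k\|\to0$ and $\alpha_kr_k\to0$, and that $f_k$ converges.

If $r_*>0$, then $\alpha_k\to0$, and $\beta_k\to0$ by (2.2). Thus $\|\Delta X_k\|\le r_k+\frac12\|\Delta X_{k-1}\|$ for large $k$, which gives (2.5). ∎

We say that a run **stalls** if $r_*>0$.

## 3 Convergence Analysis

Put $t=t_1+t_2/2$ and $\kappa=\lambda\rho^2/(1-\lambda)$. Define the following functions on $\mathcal M$:
$$q=\mathrm Df[F]=\langle JF[F],F\rangle,\qquad a=\mathrm Dq[F],\qquad b(X)=\frac{d^2}{ds^2}f\big(R_X(sF(X))\big)\Big|_{s=0},$$
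$$B=b+2t\|F\|^2,\qquad \Psi=\rho a+\kappa(a-b)-B .$$
Thus $a$ is the second derivative of $f$ along the integral curve of $F$, and $b$ is its second derivative along the search curve. Explicitly,
$$a=\|JF[F]\|^2+\langle JF[JF[F]],F\rangle+\langle(\nabla_FJF)[F],F\rangle. \tag{3.1}$$
A subscript $k$ denotes the value at $X_k$. We also put $g_k=\mathrm Df(X_k)[\Delta X_k]$. Constants in $O(\cdot)$ do not depend on $k$.

The first lemma shows that the PRP term is negligible whenever the step is short.

**Lemma 3.1.** *Assume (2.5), and let $k\ge1$ satisfy $\alpha_k<\alpha_{\min}$. Then*
$$S_k=O(\alpha_k^2r_k^2),\qquad q_k=O(\alpha_kr_k^2),\qquad \alpha_{k-1}=O(\alpha_k). \tag{3.2}$$
*For $|s|\le\max\{\alpha_k/\rho,\alpha_{k-1}\}$,*
$$\begin{aligned}
f(R_{X_k}(s\Delta X_k))-f_k&=-q_ks+\tfrac12b_ks^2+O(\alpha_k^3r_k^2),\\
h_k(s)&=-q_ks+\tfrac12B_ks^2+O(\alpha_k^3r_k^2).
\end{aligned}\tag{3.3}$$
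*Furthermore,*
$$q_{k+1}=q_k-a_ks_k+O(\alpha_k^2r_k^2),\qquad a_{k+1}=a_k+O(\alpha_kr_k^2),\qquad B_k\ge-O(\alpha_kr_k^2). \tag{3.4}$$

**Proof.** By (2.5), all trial vectors lie in a compact subset of $T\mathcal M$. Hence, for every $j$ and $|s|\le\alpha_{\max}$,
$$r_{j+1}=r_j(1+O(\alpha_j)),\qquad g_j=O(r_j^2),\qquad h_j(s)=g_js+O(s^2r_j^2). \tag{3.5}$$
If $\alpha_j<\alpha_{\min}$, then both of $\pm\alpha_j/\rho$ were rejected, so
$$S_j+|g_j|\alpha_j/\rho=O(\alpha_j^2r_j^2).$$
This proves the bound on $S_k$. It also gives $g_j=O(\alpha_jr_j^2)$, an estimate that is trivial when $\alpha_j\ge\alpha_{\min}$.

By (2.4), $\alpha_{k-1}r_{k-1}=O(\alpha_kr_k)$. Since $r_k=O(r_{k-1})$, also $\alpha_{k-1}=O(\alpha_k)$. Now (2.2) gives $\beta_k=O(\alpha_{k-1}r_k/r_{k-1})$, and therefore
$$\|\Delta X_k+F_k\|=O(\alpha_kr_k),\qquad g_k+q_k=\beta_k\big(g_{k-1}+O(\alpha_{k-1}r_{k-1}^2)\big)=O(\alpha_k^2r_k^2). \tag{3.6}$$
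This completes the proof of (3.2).

The second derivative of $s\mapsto f(R_{X_k}(s\xi))$ at $0$ is a bounded quadratic form in $\xi$, with value $b_k$ at $\xi=-F_k$. For $\xi=\Delta X_k$, the third derivative is $O(r_k^3)$. So Taylor's formula and (3.6) give (3.3).

By the definition of $q$ and by (3.1), the gradients of $q$ and $a$ are $O(\|F\|)$ on compact sets. Taylor's formula and (3.6) then give the first two relations in (3.4). The last one follows from (3.3), because $h_k(\pm\alpha_k/\rho)>S_k>0$. ∎

The next lemma is the core of the analysis. Where $a$ and $\Psi$ are positive, short steps grow geometrically.

**Lemma 3.2.** *Assume (2.5) and let $\varepsilon>0$. There are $\bar\alpha\in(0,\alpha_{\min})$, $k_0\ge1$, $c>0$ and $\theta>1$ with the following property. If $k_0\le i\le j$ and*
$$\alpha_k\le\bar\alpha,\qquad\min\{a_k,\Psi_k\}\ge\varepsilon r_k^2\qquad(i\le k\le j),$$
*then $\alpha_j\ge c\,\theta^{j-i}\alpha_i$.*

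**Proof.** Put $\mu=\lambda+(1-\lambda)/\rho$ and
$$V_k=\frac1{r_k^2}\Big(S_k+\frac{\mu q_k^2}{2a_k}\Big).$$
By (3.2), $0<V_k\le C\alpha_k^2$ for $i\le k\le j$. Fix such a $k$. Let $e_k$ stand for any term that is $O\big((\alpha_k+\lambda^k)\alpha_k^2r_k^2\big)$, with a constant that may depend on $\varepsilon$.

From (2.3), (3.2) and (3.3),
$$S_{k+1}\ge\lambda\big(S_k+q_ks_k-\tfrac12b_ks_k^2\big)+e_k.$$
The step $s_k/\rho$ was rejected, so
$$S_k\le-\frac{q_ks_k}{\rho}+\frac{B_ks_k^2}{2\rho^2}+e_k.$$
Use the second inequality to bound $(1-\lambda)S_k$ in the first. This gives
$$S_{k+1}-S_k\ge\mu q_ks_k-\frac12\Big(\lambda b_k+\frac{1-\lambda}{\rho^2}B_k\Big)s_k^2+e_k. \tag{3.7}$$
For small $\bar\alpha$, (3.4) gives $a_{k+1}=a_k(1+O(\alpha_k))>0$ and
$$\frac{q_{k+1}^2}{2a_{k+1}}-\frac{q_k^2}{2a_k}=-q_ks_k+\tfrac12a_ks_k^2+e_k. \tag{3.8}$$
Add $\mu$ times (3.8) to (3.7). The terms in $q_ks_k$ cancel, and the coefficient of $s_k^2$ is
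$$\frac12\Big(\mu a_k-\lambda b_k-\frac{1-\lambda}{\rho^2}B_k\Big)=\frac{1-\lambda}{2\rho^2}\Psi_k.$$
Since $r_{k+1}=r_k(1+O(\alpha_k))$, we obtain
$$V_{k+1}\ge V_k+\Big(\frac{(1-\lambda)\varepsilon}{2\rho^2}-O(\alpha_k+\lambda^k)\Big)\alpha_k^2\ge V_k+c_1\alpha_k^2$$
with $c_1>0$, once $\bar\alpha$ is small and $k_0$ is large.

Put $\theta^2=1+c_1/C$. Then $V_{k+1}\ge\theta^2V_k$, and for $j>i$,
$$C\alpha_j^2\ge V_j\ge\theta^{2(j-i-1)}V_{i+1}\ge c_1\theta^{2(j-i-1)}\alpha_i^2.\qquad∎$$

We can now strengthen the second alternative of [13, Theorem 3.4].

**Theorem 3.3.** *Either $\|F(X_k)\|\to0$, or every accumulation point $X_*$ of $\{X_k\}$ has $F(X_*)\ne0$ and satisfies*
$$q(X_*)=0,\qquad B(X_*)\ge0,\qquad \min\{a(X_*),\Psi(X_*)\}\le0. \tag{3.9}$$

**Proof.** Suppose the run stalls. By Lemma 2.3, $\|F(X_*)\|=r_*>0$, $\alpha_k\to0$, and (2.5) holds. The first two relations in (3.9) follow from (3.2) and (3.4).

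If the third fails, then $\min\{a,\Psi\}\ge\varepsilon\|F\|^2$ on a ball $U$ about $X_*$, for some $\varepsilon>0$. Let $i$ be large, with $X_i$ in the concentric ball of half the radius. As long as $X_i,\dots,X_j\in U$, Lemma 3.2 gives
$$\operatorname{dist}(X_i,X_{j+1})\le C\sum_{k=i}^j\alpha_k\le\frac Cc\sum_{k=i}^j\theta^{k-j}\alpha_j\le C'\sup_{k\ge i}\alpha_k.$$
For large $i$ this is less than half the radius, so the iterates never leave $U$. Lemma 3.2 then forces $\alpha_j\to\infty$, a contradiction. ∎

When (3.9) fails uniformly, we also get a rate. The extra hypothesis (2.5) can be enforced by restarting whenever it would be violated.

**Theorem 3.4.** *Suppose that, for some $\varepsilon>0$, every point of $\Omega$ satisfies*
$$B\le-\varepsilon\|F\|^2\qquad\text{or}\qquad\min\{a,\Psi\}\ge\varepsilon\|F\|^2. \tag{3.10}$$
*Then $\|F(X_k)\|\to0$. If (2.5) also holds, then $\inf_k\alpha_k>0$, and for some $\vartheta\in(0,1)$*
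$$f(X_k)\le\vartheta^kf(X_0)+\sum_{j<k}\vartheta^{k-j}\delta_j. \tag{3.11}$$
*In that case, if $\delta_k$ decays geometrically, $X_k$ converges R-linearly to a zero of $F$.*

**Proof.** The first claim follows from Theorem 3.3. Now assume (2.5), and take $\bar\alpha$ and $k_0$ from Lemma 3.2. By (3.4), we may decrease $\bar\alpha$ so that the first case of (3.10) cannot occur at $X_k$ when $k\ge1$ and $\alpha_k\le\bar\alpha$.

Consider a maximal block of consecutive indices $k\ge k_0$ with $\alpha_k\le\bar\alpha$, starting at $i$. Lemma 3.2 gives $\alpha_k\ge c\alpha_i$ throughout the block. Either $i=k_0$, or $\alpha_{i-1}>\bar\alpha$, and then $\alpha_i\ge\bar\alpha/C$ by (3.2). Hence $\inf\alpha_k>0$.

Since $f_{k+1}=O(f_k)$, the test (2.1) now gives $(1+c_2)f_{k+1}\le\Gamma_k+\delta_k$ for some $c_2>0$. By Step 4,
$$\Gamma_{k+1}\le\vartheta(\Gamma_k+\delta_k),\qquad\vartheta=\lambda+\frac{1-\lambda}{1+c_2}.$$
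As $f_k\le\Gamma_k$, this proves (3.11). The last claim follows from $\operatorname{dist}(X_k,X_{k+1})=O(r_k)$. ∎

A constant trial step gives a further condition, which does not involve $\rho$.

**Proposition 3.5.** *If $\sigma_k$ is constant and the run stalls, then some accumulation point satisfies $\lambda(2a-b)\le B$.*

**Proof.** Since $\alpha_k\to0$, we have $\alpha_{k+1}<\alpha_k$ for infinitely many $k$. For these $k$, both of $\pm\alpha_k$ were tested and rejected at iteration $k+1$. So (3.3) gives
$$S_{k+1}+|q_{k+1}|\alpha_k\le\tfrac12B_{k+1}\alpha_k^2+o(\alpha_k^2).$$
On the other hand, by (2.3), (3.3) and (3.4),
$$S_{k+1}\ge\lambda\big(q_{k+1}s_k+(a_k-\tfrac12b_k)\alpha_k^2\big)+o(\alpha_k^2).$$
Thus $\lambda(2a_k-b_k)\le B_{k+1}+o(1)$. Since $B_{k+1}-B_k\to0$, passing to a convergent subsequence proves the claim. ∎

## 4 Stalling Runs

We now show that the condition on $\Psi$ in Theorem 3.3 is sharp.

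**Theorem 4.1.** *Let $\alpha_{\min}\le\rho\,\alpha_{\max}$. Suppose that, at a point $X_*$ with $F(X_*)\ne0$,*
$$q=0,\qquad 0<B<a,\qquad\Psi<0,\qquad\frac{\lambda}{1-\lambda}(a-b)<a+B, \tag{4.1}$$
*and that*
$$f\big(R_{X_*}(sF(X_*))\big)+ts^2\|F(X_*)\|^2>f(X_*)\qquad\text{for }0<|s|\le\alpha_{\min}/\rho. \tag{4.2}$$
*Then for every neighborhood $U$ of $X_*$ there are a nonempty open set $W\subset U$ and $\bar\delta>0$ with the following property. For every $X_0\in W$ and every positive sequence $\{\delta_k\}$ with $\delta\le\bar\delta$, there are trial steps $\sigma_k\in[\alpha_{\min},\alpha_{\max}]$ for which $X_k$ converges to a point of $U$ where $F\ne0$.*

**Proof.** Here $a,b,B$ denote values at $X_*$. The inequality $\Psi<0$ is equivalent to $\frac{\lambda}{1-\lambda}(a-b)<B/\rho^2-a/\rho$. So we can fix $L$ with
$$0<\frac{\lambda(a-b)}{2(1-\lambda)}<L<\frac12\min\Big\{a+B,\ \frac B{\rho^2}-\frac a\rho\Big\}. \tag{4.3}$$
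In particular, $B>\rho a$. Since $\mathrm Dq[F]=a>0$, the flow-box theorem gives a $C^2$ chart $(q,\pi)$ centered at $X_*$ with $\mathrm D\pi[F]=0$.

Fix a small $\eta>0$, and then a much smaller $y>0$. The constants in $O(\cdot)$ below are independent of $\eta$, $y$ and $k$. Put
$$W=\{y<q<2y,\ |\pi|<y\},\qquad\bar\delta=\eta y^2.$$
For $X_0\in W$ and $\delta\le\bar\delta$, define $y_k>0$ and $u_k$ by
$$y_k^2=\max\Big\{(1-\eta)^kq(X_0)^2,\ \frac1\eta\sum_{j\ge0}(1-\eta)^{|k-j|}\delta_j\Big\},\qquad u_k=\frac{2y_k}a.$$
Then
$$y_0=q(X_0),\qquad y_{k+1}=(1+O(\eta))y_k,\qquad\delta_k\le\eta y_k^2,\qquad\sum_ky_k^2\le6y^2/\eta. \tag{4.4}$$

We choose the trial steps inductively so that, for suitable constants $K$ and $K'$,
$$\begin{gathered}
q_k=(-1)^ky_k,\qquad S_k\le Lu_k^2,\qquad |\pi(X_k)|\le y+K'\sum_{j<k}y_j^2,\\
\|\Delta X_k+F_k\|\le Ky_k,\qquad|g_k+q_k|\le Ky_k^2.
\end{gathered}\tag{4.5}$$
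These relations hold for $k=0$. Assume them for $k$.

By (4.4), $(X_k,\Delta X_k)$ tends to $(X_*,-F(X_*))$ as $y\to0$, uniformly in $k$. Hence there is $\bar s=\bar s(\eta)>0$ such that, for small $y$ and $|s|\le\bar s$,
$$\begin{aligned}
q(R_{X_k}(s\Delta X_k))&=q_k-as+O(\eta|s|),\\
f(R_{X_k}(s\Delta X_k))-f_k&=-q_ks+\tfrac12bs^2+O\big(\eta(s^2+u_k^2)\big),\\
h_k(s)&=-q_ks+\tfrac12Bs^2+O\big(\eta(s^2+u_k^2)\big).
\end{aligned}$$
By the intermediate value theorem, there is a step $s_k=(-1)^k(1+O(\eta))u_k$ that leads to $q_{k+1}=(-1)^{k+1}y_{k+1}$. Note that $q_ks_k=(\frac a2+O(\eta))u_k^2$. Choose $\sigma_k\in[\alpha_{\min},\alpha_{\min}/\rho]$ of the form $|s_k|\rho^{-j}$ with $j\in\mathbb N$.

We check that Step 3 returns $s_k$.

- The step $s_k$ passes, since $h_k(s_k)=(\frac{B-a}2+O(\eta))u_k^2<0$.
- The step $-s_k$ fails, since $h_k(-s_k)=(\frac{a+B}2+O(\eta))u_k^2>Lu_k^2$.
- Let $|s_k|/\rho\le|s|\le\bar s$ and $v=|s|/u_k$. Then $h_k(s)\ge\frac12\big((B-O(\eta))v^2-av\big)u_k^2$. Because $B>\rho a$, this bound increases with $v$ in the given range. It is therefore at least $\frac12\big(B/\rho^2-a/\rho-O(\eta)\big)u_k^2>Lu_k^2$, and $s$ fails.
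- Let $\bar s\le|s|\le\alpha_{\min}/\rho$. By (4.2) and continuity, $h_k(s)$ is bounded below by a positive number independent of small $y$. So $s$ fails.

It remains to verify the other bounds in (4.5) for $k+1$. By (2.3), (4.3) and (4.4),
$$S_{k+1}\le\Big(\lambda L+\frac{\lambda(a-b)}2+O(\eta)\Big)u_k^2\le Lu_{k+1}^2.$$
For small $y$, the direction $\Delta X_k$ is bounded and $|g_k|\le2y_k$. So (2.2) gives $\beta_{k+1}=O(y_k)$. As in (3.6), we get
$$\|\Delta X_{k+1}+F_{k+1}\|=O(y_{k+1}),\qquad g_{k+1}+q_{k+1}=O(y_{k+1}^2).$$
These constants do not depend on $K$, and this fixes $K$. Finally, $\mathrm D\pi[F]=0$ gives
$$|\pi(X_{k+1})-\pi(X_k)|=O\big(\alpha_k\|\Delta X_k+F_k\|+\alpha_k^2\big)\le K'y_k^2,$$
which fixes $K'$ and completes the induction.

Thus $q_k\to0$ and $\pi(X_k)$ converges. So $X_k$ converges, and its limit is as close to $X_*$ as we wish when $y$ is small. ∎

The last inequality in (4.1) serves only to reject $-s_k$. It can be dropped if the method may choose which sign to test first.

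## 5 Gradient Fields and Oja's Vector Field

Define
$$\tau=2\rho-1+\kappa=\frac{\rho^2}{1-\lambda}-(1-\rho)^2.$$
Then $\tau>0$ exactly when $\rho>\rho_*(\lambda)$.

**Corollary 5.1.** *Let $\mathcal M$ be compact and let $F$ be the gradient of a $C^4$ Morse function. Let $\gamma$ be the least modulus of an eigenvalue of $JF$ at a zero of $F$.*

*(a) If $2t<\tau\gamma^2$, there is $c>0$ such that (3.10) holds, and $X_k$ converges to a zero, whenever $f(X_0)+\delta\le c$.*

*(b) If $\tau\le0$, $\lambda<3/4$, $2t<\gamma^2$ and $\alpha_{\min}\le\rho\alpha_{\max}$, then every neighborhood of every saddle contains a point to which Theorem 4.1 applies.*

**Proof.** Put $r=\|F\|$ and $x=\|JF[F]\|^2$, so that $x\ge(\gamma^2-o(1))r^2$ as $r\to0$. The Jacobian is self-adjoint, and the curve $s\mapsto R_X(sF(X))$ has initial acceleration $O(r^2)$. Using (3.1), we find
$$a=2x+O(r^3),\qquad b=x+O(r^3),\qquad\Psi=\tau x-2tr^2+O(r^3). \tag{5.1}$$

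In case (a), this gives (3.10) on a small level set. Theorem 3.4 gives $r_k\to0$. The iterates converge because there are finitely many zeros and $\operatorname{dist}(X_k,X_{k+1})\to0$.

For (b), let $J$ be the Jacobian at a saddle. In normal coordinates $\xi$, we have $q=\langle J^3\xi,\xi\rangle+O(\|\xi\|^3)$. Every small sphere about the saddle is connected, contains no zero of $F$, and carries both signs of $q$. So it contains a point with $q=0$. There, (5.1) gives $B>0$ and $\Psi<0$, as well as
$$a-B=x-2tr^2+O(r^3)>0,$$
$$a+B-\frac{\lambda(a-b)}{1-\lambda}=\frac{3-4\lambda}{1-\lambda}\,x+2tr^2+O(r^3)>0.$$
This is (4.1). The difference of the two sides of (4.2) is $\frac12Bs^2+O(|s|^3r^3)$, which is positive for bounded $s\ne0$ and small $r$. ∎

For Oja's field, the remainders in (5.1) have a favorable sign everywhere, and the result becomes global. As in [13, Example 4.1], we use the Frobenius metric and the retraction $R_X(\xi)=\mathrm{qf}(X+\xi)$. The vector transport is arbitrary.

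Assume that $1\le p<m$ and that $A$ is not a multiple of the identity. Let $\gamma$ now be the least distance between distinct eigenvalues of $A$. Complete $X$ to an orthogonal matrix $[X,X_\perp]$, and write
$$[X,X_\perp]^TA\,[X,X_\perp]=\begin{pmatrix}A_1&G^T\\G&A_2\end{pmatrix},\qquad H=A_2G-GA_1.$$
Then $F(X)=X_\perp G$. Put $r=\|G\|$, $x=\|H\|^2$ and $z=4\|G^TG\|^2$.

**Lemma 5.2.** *At every point of $\mathrm{St}(p,m)$,*
$$a=2x-z,\qquad b=x-z,\qquad\Psi=\tau x+(1-\rho)z-2tr^2, \tag{5.2}$$
$$x+z\ge\gamma^2r^2,\qquad 4r^4/p\le z\le4r^4. \tag{5.3}$$

**Proof.** The functions $f$ and $q$ depend only on the range of $X$. So we may replace $R_X(sF(X))$ and its complement by
$$X(s)=(X+sX_\perp G)(I+s^2G^TG)^{-1/2},\qquad X_\perp(s)=(X_\perp-sXG^T)(I+s^2GG^T)^{-1/2}.$$
Multiplying out, we get
$$G(s)=G+sH-2s^2GG^TG+O(s^3),\qquad A_1'(0)=2G^TG,\qquad A_2'(0)=-2GG^T.$$
Expanding $f=\frac12\|G(s)\|^2$ gives $b=x-z$ and
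$$q=\langle G,H\rangle=\operatorname{tr}(G^TA_2G)-\operatorname{tr}(G^TGA_1).$$
Differentiating this expression along the curve gives $a=2x-z$. The formula for $\Psi$ follows.

Let $P=XX^T$. In the basis $[X,X_\perp]$, the commutators are
$$[A,P]=\begin{pmatrix}0&-G^T\\G&0\end{pmatrix},\qquad[A,[A,P]]=\begin{pmatrix}2G^TG&H^T\\H&-2GG^T\end{pmatrix}.$$
Their squared norms are $2r^2$ and $2(x+z)$. In an eigenbasis of $A$, taking a commutator with $A$ multiplies each entry by a difference of eigenvalues. That difference has modulus at least $\gamma$ at every nonzero entry of $[A,P]$. Hence $x+z\ge\gamma^2r^2$. The bounds on $z$ hold because $G^TG$ is positive semidefinite, of order $p$, with trace $r^2$. ∎

**Theorem 5.3.** *Apply Algorithm 2.1 to Oja's vector field (1.2). Statements (a)–(c) hold for every starting point and every positive summable sequence $\{\delta_k\}$.*

*(a) If $\rho\ge\rho_*(\lambda)$, then for any trial steps*
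$$\lim_{k\to\infty}\|F(X_k)\|^2\le pt\,\max\Big\{1,\frac1{2(1-\rho)}\Big\}.$$

*(b) If $\rho>\rho_*(\lambda)$ and $2t<\min\{\tau,1-\rho,\frac13\}\gamma^2$, then $\|F(X_k)\|\to0$ for any trial steps. Under (2.5), the rate (3.11) holds.*

*(c) If $\sigma_k$ is constant and $2t<\min\{3\lambda-1,1-\lambda\}\gamma^2$, then $\|F(X_k)\|\to0$ for every $\rho$.*

*(d) Let $\rho\le\rho_*(\lambda)$, $\lambda<3/4$, $2t<\gamma^2$ and $\alpha_{\min}\le\rho\alpha_{\max}$. Let $m\ge3$, and let $A$ have simple eigenvalues. Then there is a nonempty open set of starting points from which, for all sufficiently small $\delta$, suitable trial steps make the run stall.*

**Proof.** (a) Apply Theorem 3.3 at an accumulation point of a stalled run. If $\Psi\le0$, then $(1-\rho)z\le2tr^2$ by (5.2). Otherwise $a\le0\le B$. Then $x\le z/2$ and $z-x\le2tr^2$, so $z/2\le2tr^2$. In both cases the bound follows from $z\ge4r^4/p$.

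(b) By Lemma 5.2,
$$\Psi\ge\big(\min\{\tau,1-\rho\}\gamma^2-2t\big)r^2,\qquad 2a-3B=x+z-6tr^2\ge(\gamma^2-6t)r^2.$$
Both coefficients of $r^2$ are positive. The second inequality shows that $a$ or $-B$ is at least $(\gamma^2-6t)r^2/5$. So (3.10) holds on the whole manifold, and Theorem 3.4 applies.

(c) Wherever $F\ne0$, we have
$$\lambda(2a-b)-B=(3\lambda-1)x+(1-\lambda)z-2tr^2>0.$$
Proposition 3.5 therefore excludes stalling.

(d) Since $\binom mp\ge3$, we can choose $p$ eigenvalues that are neither the $p$ largest nor the $p$ smallest. Let $d_{ij}$ be the $i$th unchosen eigenvalue minus the $j$th chosen one. These numbers are nonzero and take both signs.

In the eigenbasis, the subspaces near the chosen invariant subspace are the ranges of $\binom IZ$ with $Z$ small. On them,
$$r^2=\sum d_{ij}^2Z_{ij}^2+O(\|Z\|^3),\qquad q=\sum d_{ij}^3Z_{ij}^2+O(\|Z\|^3).$$
So there are points with $q=0$ and arbitrarily small $r>0$. At these points, Lemma 5.2 gives (5.1) and $x\ge(\gamma^2-o(1))r^2$. Conditions (4.1) and (4.2) follow as in Corollary 5.1(b), and Theorem 4.1 applies. ∎

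**Example 5.4.** The experiments in [13] use $\rho=0.5$, $\lambda=0.6$ and $t_1=t_2=10^{-10}$. Then
$$\rho_*(\lambda)\approx0.387,\qquad\tau=0.375,\qquad t=1.5\cdot10^{-10}.$$
By Theorem 5.3(b), the residual tends to zero from every start whenever $\gamma>3\cdot10^{-5}$.

With no assumption on the spectrum, part (a) gives $\lim\|F(X_k)\|^2\le1.5\cdot10^{-10}p$. The squared stopping tolerance in [13] is at least $10^{-12}p\,(m-\frac{p+1}2)$. Hence, in exact arithmetic, *the published method terminates for every symmetric $A$ and every starting point whenever $m-\frac{p+1}2>150$*. This covers every size in [13, Table 4.1].

The averaging matters here. As $\lambda\to0$, the threshold rises to $1/2$, which is exactly the published value of $\rho$.

## 6 Conclusions

The first-order condition (1.3) does not determine where the derivative-free PRP method can stall. The second-order quantity $\Psi$ compares the overshoot of the line search with the curvature of $f$, and its sign decides whether short steps must grow. For Oja's vector field this yields global convergence without monotonicity. Over all admissible trial steps, the resulting threshold $\rho_*(\lambda)$ is sharp for $\lambda<3/4$.

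The stalling runs constructed here need a small total tolerance $\delta$ and specially chosen trial steps. Theorem 5.3(c) shows that a particular rule can do better than the worst case. We have not determined the exact threshold for constant trial steps, or for $\lambda\ge3/4$ when the positive sign is tested first. We also do not know whether the rate (3.11) holds without (2.5).
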